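# A Square-Root Law for Greedy Dynamic State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract—** A hidden state in a finite set is to be estimated from the noiseless readings of adaptively chosen actions. Performance is the expected prior mass of the states ruled out. Maillet, Xu, Ozay and Murray showed by adaptive submodularity that $k$ greedy actions achieve a fraction $1-1/e$ of the $k$-step optimum. We prove a sharper law. If $k\ge2$ and the best $k$-step strategy leaves expected mass $r^2$, then $\ell$ greedy steps leave at most $(r+(1-r)\rho^\ell)^2$, where $\rho^2=1-2/k+2/k^2$. A recursive form of this bound strictly improves the adaptive submodular one whenever $k\ge3$, $\ell\ge1$ and $r<1$. For large $\ell=k$, the guaranteed fraction rises from $1-1/e$ to $1-1/e^2$ as $r$ decreases from 1 to 0. Unless P = NP, for each fixed $r\in(0,1)$ no deterministic polynomial-time strategy improves this limiting curve by a constant on tabulated models. The law also bounds the mass left at every true state in terms of the best worst-case strategy, and it extends to convex losses with an additive error. Finally, a minimax variant of the greedy rule achieves $1-1/e$ on average and in the worst case simultaneously.

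## I. INTRODUCTION AND MOTIVATION

An aircraft electric system carries few sensors, so one set of readings rarely determines which components have failed. A controller can learn more by switching contactors and reading the sensors again, but it has time for only a few such actions. Maillet, Xu, Ozay and Murray [1] proposed choosing each action greedily, so as to rule out as much probability mass as possible in expectation. Their main theorem states that $k$ greedy actions achieve $1-1/e$ of the best possible reduction.

That theorem rests on adaptive submodularity [2], which gives the factor $1-(1-1/k)^\ell$ for $\ell$ greedy steps against $k$ optimal ones. The same rule and constant appear in active learning under the name maximum Gibbs error [3]. A different rule, least confidence, achieves $1-1/e$ for the worst-case reduction [4], [5]. For a class of objectives that includes this one, [5] obtains nearly $1-e^{-1/2}$ for both criteria at once. Other work treats sensor faults [6] or refines the general bound through a parameter of the policy [7]. To our knowledge, no stronger guarantee in terms of the budgets and the optimal value was known for the problem of [1].

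Our starting point is the majority-path argument used to analyze optimal decision trees [8]–[10] and the worst-case reduction [4], [5]. Proposition 1 below is a form of that argument. The reduction in our hardness proof iterates partial covers, as in [13], [14]. Related phenomena occur in covering problems. For the nonadaptive test set problem, [11] shows that greedy separation of pairs beats the generic set cover bound, and [12] converts counts of separated pairs into bounds on the largest remaining set. Those papers bound the cost of complete identification, whereas our budget is fixed.

The goal of this paper is to determine how much can be guaranteed at each value of the optimum. The new observation is that the majority-path bound can be combined across all branches of the greedy strategy in the Euclidean norm. The quantity that then contracts is the *square root* of the remaining mass. Write the optimal expected reduction as $F_k^*=1-r^2$. For $k\ge\max\{2,4/(3r)\}$, we show that $k$ greedy steps achieve at least

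$$
\Big(1-\frac1e\Big)\Big(1+\frac1e\cdot\frac{1-r}{1+r}\Big)F_k^*. \tag{1}
$$

For every $k\ge2$ and every $r$, the same holds with $1/e$ replaced by $e^{-1+2/k^2}$. When the optimal strategy nearly identifies the state and $k$ is large, the factor approaches $1-1/e^2\approx0.865$, compared with $1-1/e\approx0.632$.

We also show that, for tabulated models and fixed $r$, exceeding (1) by a constant in deterministic polynomial time would imply P = NP. Dependence on $r$ is therefore unavoidable: no constant larger than $1-1/e$ can be guaranteed efficiently on all instances.

## II. PROBLEM SETUP

### A. General problem description

We use the model of [1]. A state lists the condition of the generators, rectifier units and uncontrolled contactors, and stays fixed during estimation. An action is a setting of the controlled contactors. The sensor readings are determined by the action and the state. Every action is always available and costs one step. If a free initial reading is taken, as in [1], the prior below is understood to be conditioned on it.

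Our guarantees use no other property of the circuit. In particular, faults may be dependent, and an action may have any number of possible readings.

### B. Mathematical formulation

Let $\Omega$ be a finite set of states with a positive prior $\mathbb P$, and let $\mathcal V$ be a finite nonempty set of actions. Action $v$ in state $x$ gives the reading $\mu(v,x)$. It therefore divides any $S\subseteq\Omega$ into *parts*, one for each reading.

A *$k$-step strategy* $\pi$ is a deterministic rule that chooses actions from past readings and takes at most $k$ actions in every state. States that produce the same history form a *cell* of $\pi$. The cells partition $\Omega$, and the cell $S_\pi(x_0)$ containing the true state $x_0$ is the final estimate. Define

$$
\|\pi\|_q=\Big(\sum_{S\text{ cell of }\pi}\mathbb P[S]^q\Big)^{1/q},\qquad
\|\pi\|_\infty=\max_{S\text{ cell of }\pi}\mathbb P[S].
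$$

With $X$ drawn from $\mathbb P$, the expected and worst-case uncertainty reductions are

$$
F(\pi)=1-\mathbb E\big[\mathbb P[S_\pi(X)]\big]=1-\|\pi\|_2^2,\qquad
W(\pi)=1-\|\pi\|_\infty .
$$

Their maxima over $k$-step strategies are $F_k^*$ and $W_k^*$. Randomization does not increase $F_k^*$.

With $\alpha=1-1/k$, the adaptive submodular guarantee [1], [2] for $\ell$ greedy steps $g_\ell$ is

$$
F(g_\ell)\ge(1-\alpha^\ell)F_k^*. \tag{2}
$$

The theorem in [1] is worded for any true state, but its proof gives this statement about expectations. Section V-C shows that a state-by-state comparison with an arbitrary strategy fails. Corollary 2 gives a guarantee that does hold at every state.

## III. STRATEGY

### A. Greedy strategies

Let $S$ be the set of states consistent with the readings so far. Suppose an action divides $S$ into parts of masses $p_1,p_2,\dots$. The expected mass it removes, conditioned on $S$, is $\mathbb P[S]-\sum_i p_i^2/\mathbb P[S]$. The greedy rule of [1] is therefore the first of the following two rules.

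- **Rule (G):** choose an action minimizing $\sum_i p_i^2$.
- **Rule (M):** choose an action minimizing $\max_i p_i$.

Rule (M) is the minimax, or least confidence, rule. Ties are broken arbitrarily. Unless a rule is specified, $g_\ell$ denotes $\ell$ steps of either one. For $k=\ell=1$, rule (G) maximizes $F$, so the main case is $k\ge2$.

### B. Worst-case performance guarantees

For $k\ge2$ and $s,m\ge0$, put

$$
\rho=\sqrt{1-\frac2k+\frac2{k^2}},\qquad
H(s,m)=\sqrt{\Big(s-\frac{s-m}{k}\Big)^2+\Big(\frac{s-m}{k}\Big)^2}.
$$

*Lemma 1:* Let $k\ge2$. Then $\alpha<\rho\le e^{-1/k+2/k^3}<1$, and the following hold.

(a) $H(s,m)^2=\rho^2s^2+\frac{2(k-2)}{k^2}sm+\frac2{k^2}m^2$. In particular, $H$ is nondecreasing in both arguments.

(b) $H(s,m)^2-m^2=\alpha(s^2-m^2)-\frac{k-2}{k^2}(s-m)^2$.

(c) $H$ is $\rho$-Lipschitz in $s$. For $m\le s$,
$$m+\alpha(s-m)\le H(s,m)\le m+\rho(s-m).$$

(d) If $4/(3k)\le m\le s\le1$, then $H(s,m)\le m+e^{-1/k}(s-m)$.

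*Proof:* See Appendix B. ∎

Fix a $k$-step strategy $\pi$ for comparison. For nonempty $S\subseteq\Omega$, let

$$
m(S)=\max_{C\text{ cell of }\pi}\mathbb P[S\cap C].
$$

*Proposition 1:* Let $k\ge1$, $s=\mathbb P[S]$ and $m=m(S)$. Some action divides $S$ into parts that all have mass at most $s-(s-m)/k$.

*Proof:* If $m=s$, any action works, so assume $m<s$. For each action $v$, let $S^v$ be a heaviest part of $S$ under $v$. Run $\pi$, answering each action $v$ with the reading of $S^v$. Stop when $\pi$ stops or when no state of $S$ remains consistent.

This produces actions $v_1,\dots,v_j$ with $j\le k$. The set $\bigcap_iS^{v_i}$ is empty or lies in one cell of $\pi$, so its mass is at most $m$. The union bound gives

$$
s-m\le\sum_{i=1}^j\big(s-\mathbb P[S^{v_i}]\big).
$$

Some term of the sum is at least $(s-m)/k$. ∎

*Proposition 2:* Let $k\ge2$. Either rule divides $S$ into parts whose masses satisfy

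$$
\sum_i p_i^2\le H\big(\mathbb P[S],m(S)\big)^2 .
$$

*Proof:* Write $s=\mathbb P[S]$ and $d=(s-m(S))/k$, so that $d\le s/2$. By Proposition 1, the heaviest part under rule (M) has mass $p\le s-d$.

If $p\ge s/2$, the sum of squares is at most $p^2+(s-p)^2$. This is increasing in $p$ on $[s/2,s]$, so it is at most $(s-d)^2+d^2$. If $p<s/2$, the sum of squares is at most $ps\le s^2/2\le(s-d)^2+d^2$.

Rule (G) minimizes the sum of squares, so it satisfies the same bound. ∎

*Theorem 1:* Let $k\ge2$, $\ell\ge0$ and $2\le q\le\infty$. Suppose some $k$-step strategy $\pi$ satisfies $\|\pi\|_q\le r\le1$. Define $s_0=1$ and $s_{t+1}=H(s_t,r)$. Then

$$
\|g_\ell\|_q\le s_\ell\le r+(1-r)\rho^\ell. \tag{3}
$$

If $r\ge4/(3k)$, then also $s_\ell\le r+(1-r)e^{-\ell/k}$.

*Proof:* Fix $t$. Index three vectors by the cells $S$ of $g_t$:

$$
\mathbf s_S=\mathbb P[S],\qquad \mathbf m_S=m(S),\qquad \mathbf h_S=H(\mathbf s_S,\mathbf m_S).
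$$

First, $\|\mathbf m\|_q\le r$. This is immediate for $q=\infty$. For finite $q$, with $C$ ranging over the cells of $\pi$,

$$
\sum_Sm(S)^q\le\sum_C\sum_S\mathbb P[S\cap C]^q\le\sum_C\mathbb P[C]^q\le r^q .
$$

Second, since $q\ge2$, the $q$-norm of the masses of the parts of $S$ is at most their Euclidean norm. Proposition 2 therefore gives $\|g_{t+1}\|_q\le\|\mathbf h\|_q$.

The coefficients in Lemma 1(a) are nonnegative. Taking products of vectors entrywise, Minkowski's inequality for the exponent $q/2$ and the Cauchy–Schwarz inequality give

$$
\begin{aligned}
\|\mathbf h\|_q^2=\|\mathbf h^2\|_{q/2}
&\le\rho^2\|\mathbf s^2\|_{q/2}+\tfrac{2(k-2)}{k^2}\|\mathbf s\mathbf m\|_{q/2}+\tfrac2{k^2}\|\mathbf m^2\|_{q/2}\\
&\le\rho^2\|\mathbf s\|_q^2+\tfrac{2(k-2)}{k^2}\|\mathbf s\|_q\,r+\tfrac2{k^2}r^2\\
&=H(\|g_t\|_q,r)^2 .
\end{aligned}
$$

Thus $\|g_{t+1}\|_q\le H(\|g_t\|_q,r)$. Since $\|g_0\|_q=1$ and $H$ is monotone, induction gives $\|g_\ell\|_q\le s_\ell$.

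By Lemma 1(c), $r\le s_t\le1$ and $s_{t+1}-r\le\rho(s_t-r)$ for all $t$, which proves (3). If $r\ge4/(3k)$, Lemma 1(d) replaces $\rho$ by $e^{-1/k}$. ∎

Neither rule uses $k$, $q$ or $r$. A single strategy therefore satisfies all these bounds at once.

*Corollary 1 (expected reduction):* Let $k\ge2$ and $r=\sqrt{1-F_k^*}$. Then

$$
F(g_\ell)\ge1-s_\ell^2=(1-\alpha^\ell)F_k^*+\frac{k-2}{k^2}\sum_{t=0}^{\ell-1}\alpha^{\ell-1-t}(s_t-r)^2. \tag{4}
$$

This is strictly stronger than (2) whenever $k\ge3$, $\ell\ge1$ and $F_k^*>0$. Moreover,

$$
F(g_\ell)\ge(1-a)\Big(1+a\,\frac{1-r}{1+r}\Big)F_k^* \tag{5}
$$

holds with $a=\rho^\ell$. It holds with $a=e^{-\ell/k}$ if $r\ge4/(3k)$.

*Proof:* Apply Theorem 1 with $q=2$. Iterating Lemma 1(b) gives the equality in (4), and the term $t=0$ gives strictness. For (5), use

$$
1-\big(r+(1-r)a\big)^2=(1-r)(1-a)\big(1+r+(1-r)a\big)
$$

together with $F_k^*=(1-r)(1+r)$. ∎

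*Corollary 2 (every true state):*

(i) For $k\ge2$ and every $x_0\in\Omega$, rule (G) satisfies
$$1-\mathbb P[S_{g_\ell}(x_0)]\ge(1-\rho^\ell)W_k^*.$$

(ii) For every $k\ge1$, rule (M) satisfies both
$$F(g_k)\ge(1-1/e)F_k^*\qquad\text{and}\qquad W(g_k)\ge(1-1/e)W_k^*.$$

*Proof:* Part (i) is Theorem 1 with $q=\infty$ and $r=1-W_k^*$.

The bound on $W$ in (ii) is known [4], [5]. Indeed, with the same $r$, Proposition 1 gives $\|g_{t+1}\|_\infty-r\le\alpha(\|g_t\|_\infty-r)$, and $\alpha^k\le1/e$.

For $k\ge2$, the bound on $F$ follows from (4). For $k=1$, let $p$ be the mass of the heaviest part under rule (M). Every action has a part of mass at least $p$, so $F_1^*\le1-p^2$. If $p\le1/2$, then $F(g_1)\ge1-p$. If $p\ge1/2$, then $F(g_1)\ge2p(1-p)$. In both cases $F(g_1)\ge\frac23F_1^*$. ∎

For this objective, part (ii) raises the simultaneous factor of [5] from about $1-e^{-1/2}$ to $1-1/e$. With binary readings the two rules coincide, so (ii) is new only for actions with more than two readings.

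### C. Other measures of uncertainty

The bound (3) has a counterpart for general convex losses. It comes from a comparison of the heaviest cells. Let $T_j(\pi)$ be the total mass of the $j$ heaviest cells of $\pi$, or 1 if $\pi$ has fewer than $j$ cells.

*Proposition 3:* For $k\ge2$, every $k$-step strategy $\pi$, and $1\le j\le\ell+1$,

$$
T_j(g_\ell)\le T_j(\pi)+\rho^{\ell+1-j}\big(1-T_j(\pi)\big).
$$

*Proof:* Mark the $j$ heaviest cells of $g_\ell$, or all its cells if there are fewer. Let $\mathcal A_t$ consist of the cells of $g_t$ that contain a marked cell, and let $u_t$ be their total mass. Then $u_0=1$, and $u_t$ is nonincreasing.

The number $|\mathcal A_t|$ starts at 1, never decreases and never exceeds $j$. It therefore stays unchanged in at least $\ell+1-j$ steps. In such a step, each $S\in\mathcal A_t$ has exactly one part in $\mathcal A_{t+1}$. By Proposition 2 and Lemma 1(c), this part has mass at most $\rho\,\mathbb P[S]+(1-\rho)m(S)$.

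The sets attaining $m(S)$, for $S\in\mathcal A_t$, are disjoint and lie in at most $j$ cells of $\pi$. Hence $\sum_{S\in\mathcal A_t}m(S)\le T_j(\pi)$. Each such step thus multiplies $\max\{u_t-T_j(\pi),0\}$ by at most $\rho$, and the other steps do not increase it. ∎

Call $\Phi:[0,1]\to[0,\infty)$ a *convex loss* if it is continuous, convex and strictly increasing, with $\Phi(0)=0$. The function $\phi(z)=\Phi(z)/z$ is then nondecreasing on $(0,1]$. Put

$$
J(\pi)=\sum_{S\text{ cell of }\pi}\Phi(\mathbb P[S])=\mathbb E\big[\phi(\mathbb P[S_\pi(X)])\big].
$$

*Theorem 2:* Let $k\ge2$, let $\Phi$ be a convex loss, and let $r\in[0,1]$. If some $k$-step strategy satisfies $J(\pi)\le\Phi(r)$, then

$$
J(g_\ell)\le\Phi\big(r+(1-r)\rho^\ell\big)+\phi\Big(\frac1{k-1}\Big).
$$

*Proof:* See Appendix C. ∎

The last term vanishes as $k\to\infty$ provided $\phi(z)\to0$ as $z\to0$. This covers $\Phi(z)=z^q$ for every $q>1$, including the range $1<q<2$ omitted from Theorem 1.

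### D. Limits of efficient strategies

A *tabulated* instance lists the prior and all values $\mu(v,x)$. A strategy is *polynomial-time* if it computes each action in time polynomial in $k$ and the size of the table. Both greedy rules are polynomial-time.

*Theorem 3:* Fix a rational $\tau>0$, numbers $r\in(0,1)$ and $\varepsilon>0$, and an integer $k_0$. Fix a convex loss with $\phi(z)\to0$ as $z\to0$. Consider tabulated instances with a uniform prior, binary readings and a budget $k\ge k_0$, in which some $k$-step strategy satisfies $J(\pi)\le\Phi(r)$.

Unless P = NP, no deterministic polynomial-time strategy $\pi'$ using at most $\tau k$ actions guarantees

$$
\|\pi'\|_\infty\le r+(1-r)e^{-\tau}-\varepsilon
$$

on all these instances.

*Proof:* See Appendix D. ∎

We have $J(\pi')\ge\Phi(\|\pi'\|_\infty)$, and $\rho^{\lfloor\tau k\rfloor}\to e^{-\tau}$ as $k\to\infty$. Theorem 3 therefore matches Theorems 1 and 2 in the limit of large budgets.

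In particular, take $\Phi(z)=z^2$ and $\tau=1$. On instances with $F_k^*\ge1-r^2$ and $k\ge\max\{2,4/(3r)\}$, the greedy strategy achieves

$$
F(g_k)\ge1-\big(r+(1-r)/e\big)^2 .
$$

Unless P = NP, no deterministic polynomial-time strategy guarantees a constant more. Letting $r$ approach 1 rules out any factor above $1-1/e$ that is valid for all instances.

## IV. IMPLEMENTATION

Rule (G) is the algorithm of [1], so the improved guarantee needs no change to its implementation. One step of either rule reads $|\mathcal V|\,|S|$ entries of the precomputed table.

The new bound does change the budget that one needs to allocate. Suppose the best $k$-step strategy leaves expected mass $r^2$, and the target is $(1+\varepsilon)^2r^2$. By (3) and Lemma 1, for $k\ge2$ it suffices to take

$$
\ell\ge\frac{k}{1-2/k^2}\,\ln\frac1{\varepsilon r}.
$$

For fixed $\varepsilon$, large $k$ and small $r$, this is about $k\ln(1/r)$ actions. The bound (2) requires about $2k\ln(1/r)$.

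## V. EXAMPLES

### A. Values of the guarantee

The table gives the fraction of $F_k^*$ guaranteed by $k$ greedy steps, rounded down. The middle column and those to its right evaluate (4) at the indicated value of $F_k^*$.

| Budget | Bound (2) | $F_k^*=0.75$ | $F_k^*=0.9$ | $F_k^*=0.99$ | $F_k^*\to1$ |
|---|---|---|---|---|---|
| $k=4$ | 0.683 | 0.734 | 0.764 | 0.815 | 0.847 |
| $k\to\infty$ | 0.632 | 0.709 | 0.752 | 0.822 | 0.864 |

In the small circuit tested in [1], four greedy actions always leave fewer than 20 of 1600 equally likely states. This suggests that the right side of the table is the relevant one for that application.

### B. Instances that attain the recursion

Fix $k\ge2$, $\ell\ge1$ and $r\in(0,1)$. For a small $\eta>0$, define

$$
\sigma_0=1,\qquad \sigma_{t+1}=H(\sigma_t,r)-\eta .
$$

As $\eta\to0$, $\sigma_t$ tends to $s_t$, which exceeds $r$ by Lemma 1(c). We may thus assume $\sigma_0>\dots>\sigma_\ell>r$. Since $H$ is $\rho$-Lipschitz in its first argument and $\rho<1$, the differences $\delta_t=\sigma_t-\sigma_{t+1}$ are strictly decreasing.

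The instance has one state $x^*$ of mass $r$, together with layers $0,\dots,\ell$. Layer $t<\ell$ has mass $\delta_t$, and layer $\ell$ has mass $\sigma_\ell-r$. Each layer consists of $kn$ equally likely states, $n$ in each of $k$ colors. The state $x^*$ has no color. There are two kinds of action:

- $a_i$, for $1\le i\le k$, reports whether the state has color $i$.
- $b_t$, for $0\le t<\ell$, names the state if it lies in layer $t$, and otherwise reads 0.

Suppose the true state is $x^*$ and $b_0,\dots,b_{t-1}$ have been taken, with $t<\ell$. The consistent set has mass $\sigma_t$. The sum of squares in rule (G) is

- $(\sigma_{t+1}+\eta)^2$ for each $a_i$;
- $\sigma_t^2$ for $b_u$ with $u<t$;
- at least $(\sigma_t-\delta_u)^2>\sigma_{t+1}^2$ for $b_u$ with $u>t$;
- at most $\sigma_{t+1}^2+1/n$ for $b_t$.

For large $n$, rule (G) must choose $b_t$. It therefore ends with a cell of mass $\sigma_\ell$. By contrast, the actions $a_1,\dots,a_k$ leave one cell of mass $r$ and $k$ cells of mass $(1-r)/k$. Every strategy leaves a cell of mass at least $r$.

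If $r\ge1/(k+1)$, then $W_k^*=1-r$. For rule (G), $q=\infty$ and these $r$, the value $s_\ell$ in Theorem 1 is thus exact for every $k\ge2$ and $\ell\ge1$.

For $q=2$, let $k\to\infty$ with $\ell/k\to\tau$, and let $\eta$ tend to 0 sufficiently fast. Then $F_k^*\to1-r^2$ and

$$
F(g_\ell)\to1-\big(r+(1-r)e^{-\tau}\big)^2 .
$$

So Corollary 1 is asymptotically tight for rule (G), with no complexity assumption.

### C. A state-by-state comparison fails

Take $n\ge2k+4$ equally likely states. Let $k$ actions each test membership in a pair of states, the pairs being disjoint and avoiding $x_0$. Let one more action test for $x_0$ itself.

When the true state is $x_0$, the greedy strategy takes the $k$ pair tests and removes mass $2k/n$. The test for $x_0$ removes mass $1-1/n$. The ratio tends to zero as $n$ grows. This is why Corollary 2 uses the benchmark $W_k^*$.

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

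In noiseless state estimation, the gap between the greedy strategy and the $k$-step optimum contracts in the square root of the remaining mass, at a rate of about $1/k$ per step. For large budgets this replaces the constant $1-1/e$ by a curve ranging from $1-1/e$ to $1-1/e^2$. Unless P = NP, no deterministic polynomial-time strategy for tabulated models improves that curve by a constant.

Three questions remain. The bound on the expected reduction is shown to be tight only as $k\to\infty$, and its exact form for small $k$ is open. Theorem 3 concerns arbitrary tables, so particular circuit families with independent faults may allow better guarantees. Finally, we have not treated noisy readings or actions whose availability depends on safety constraints.

## APPENDIX

### A. Background results

*Theorem 4 (majorization [16]):* Let $y$ and $w$ be finite vectors with entries in $[0,1]$ and equal sums, padded with zeros to the same length. Suppose that, for every $j$, the $j$ largest entries of $y$ sum to at most the $j$ largest entries of $w$. Then $\sum_i\Phi(y_i)\le\sum_i\Phi(w_i)$ for every continuous convex $\Phi$ on $[0,1]$.

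*Theorem 5 (Corollary 1.5 in [15]):* For every $\gamma>0$, it is NP-hard to approximate minimum set cover within a factor $(1-\gamma)\ln N$, where $N$ is the size of the instance.

### B. Proof of Lemma 1

Since $\rho^2=\alpha^2+1/k^2$, we have $\rho>\alpha$. Put $z=1/k\le1/2$. From $e^{-2z}\ge1-2z+2z^2-\frac43z^3$ we get

$$
\rho^2\le e^{-2z}+\tfrac43z^3\le e^{-2z}\big(1+\tfrac{4e}3z^3\big)\le e^{-2z+4z^3}<1 .
$$

Parts (a) and (b) follow by expanding $H^2=s^2-2d(s-d)$, where $d=(s-m)/k$.

For (c), note that $H(s,m)$ is the Euclidean length of

$$
(m,0)+(s-m)\,(\alpha,1/k).
$$

The vector $(\alpha,1/k)$ has length $\rho$. The triangle inequality gives the Lipschitz bound and the upper bound, and the first coordinate gives the lower bound.

For (d), put $u=s-m$. The inequality $\sqrt{A^2+B^2}\le A+B^2/(2A)$, valid for $A>0$, gives

$$
H(s,m)\le m+\alpha u+\frac{u}{2k^2}\cdot\frac{u}{m+\alpha u}.
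$$

Since $m+\alpha u\ge\alpha s$, $s\le1$ and $m\ge4/(3k)$,

$$
\frac u{m+\alpha u}\le\frac{1-m}{\alpha}\le\frac{1-4/(3k)}{1-1/k}\le1-\frac1{3k}.
$$

Hence

$$
H(s,m)-m\le u\Big(1-\frac1k+\frac1{2k^2}-\frac1{6k^3}\Big)\le u\,e^{-1/k}.\qquad∎
$$

### C. Proof of Theorem 2

The claimed bound increases with $r$, so we may assume $J(\pi)=\Phi(r)$. Let $m_1\ge m_2\ge\cdots$ be the cell masses of $\pi$, padded with zeros. Then $m_1\le r$.

Write $T_j=T_j(\pi)$ and $a_j=\rho^{\ell+1-j}$ for $1\le j\le\ell+1$, and set $T_0=a_0=0$. Define $b_j=1-(1-a_j)(1-T_j)$ and

$$
w_j=b_j-b_{j-1}=(1-a_{j-1})m_j+(a_j-a_{j-1})(1-T_j)\ge0 .
$$

Since $b_0=0$ and $b_{\ell+1}=1$, the vector $w$ is a probability vector. By Proposition 3, $T_j(g_\ell)\le b_j=w_1+\dots+w_j$. Sorting $w$ in decreasing order can only increase its partial sums. Theorem 4 therefore gives

$$
J(g_\ell)\le\sum_{j=1}^{\ell+1}\Phi(w_j).
$$

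Put $\delta=1/\rho-1$, so that $0<\delta\le1/(k-1)\le1$. For $j\ge2$ we have $a_j-a_{j-1}=a_{j-1}\delta$, and hence

$$
w_j\le(1-a_{j-1})m_j+a_{j-1}\delta .
$$

By convexity and $a_{j-1}\ge a_1$,

$$
\Phi(w_j)\le(1-a_1)\Phi(m_j)+(a_j-a_{j-1})\phi(\delta).
$$

Summing over $j\ge2$ yields

$$
J(g_\ell)\le\Phi(w_1)+(1-a_1)\big(\Phi(r)-\Phi(m_1)\big)+\phi(\delta). \tag{6}
$$

Here $w_1=m_1+a_1(1-m_1)$. Let $w^*=r+a_1(1-r)$. The interval $[w_1,w^*]$ has length $(1-a_1)(r-m_1)$, and each of its endpoints is at least the corresponding endpoint of $[m_1,r]$. Chord slopes of a convex function are nondecreasing in each endpoint, so

$$
\Phi(w^*)-\Phi(w_1)\ge(1-a_1)\big(\Phi(r)-\Phi(m_1)\big).
$$

If $[w_1,w^*]$ has length zero, both sides vanish. Substituting into (6), and using $a_1=\rho^\ell$ and $\phi(\delta)\le\phi(1/(k-1))$, completes the proof. ∎

### D. Proof of Theorem 3

Suppose such a strategy $\pi'$ exists. We may assume $\varepsilon<1$. Put

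$$
\eta=\varepsilon/2,\qquad B=\lceil\ln(1/\eta)\rceil,\qquad \gamma=\eta/B .
$$

Choose positive integers $b,w$ such that $r'=b/(b+w)$ lies in $[r-\eta,r)$. Then choose an integer $K\ge\max\{k_0,1\}$ such that

$$
\Phi(r')+\phi(1/K)\le\Phi(r).
$$

All of these are constants. We use $\pi'$ to approximate set cover.

*The instance.* Let $\mathcal F$ be a family of sets, and suppose that $c\le|\mathcal F|$ of its members cover a nonempty universe $U$. Create the states $(u,i,z)$ for $u\in U$, $1\le i\le K$ and $1\le z\le w$. We call $i$ the *copy* of the state. Add $bK|U|$ *inert* states. Under the uniform prior, the inert states have total mass $r'$.

For each $A\in\mathcal F$ and each copy $i$, create an action $(A,i)$. It reads 1 on the states $(u,i,z)$ with $u\in A$, and 0 on all others. Set $k=Kc$.

Applying the $c$ covering sets in every copy takes $k$ actions. The inert states then form one cell. Every other cell lies in a single copy and has mass at most $1/K$. This strategy has $J\le\Phi(r')+\phi(1/K)\le\Phi(r)$, so the guarantee of $\pi'$ applies.

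*A partial cover.* Run $\pi'$ with all readings equal to 0, which is its run on an inert state. Let $c_i$ be the number of actions it takes in copy $i$. Let $z_i$ be the fraction of $U$ left uncovered by the corresponding sets, and let $\bar z$ be the average of the $z_i$. The final cell has mass $r'+(1-r')\bar z$, so

$$
r'+(1-r')\bar z\le r+(1-r)e^{-\tau}-\varepsilon\le r'+(1-r')e^{-\tau}-\eta .
$$

Thus $\bar z\le e^{-\tau}-\eta$. Since $\sum_ic_i\le\tau Kc$, Jensen's inequality gives $\frac1K\sum_ie^{-c_i/c}\ge e^{-\tau}$. Some copy therefore satisfies

$$
z_i\le e^{-c_i/c}-\eta .
$$

This forces $c_i\ge1$, because $c_i=0$ would give $z_i=1$. It also forces $c_i\le Bc$, because $z_i\ge0$. Consequently

$$
z_i\le e^{-c_i/c}(1-\eta)\le e^{-c_i/c-\eta}\le e^{-(1+\gamma)c_i/c}. \tag{7}
$$

To find a copy satisfying the outer inequality in (7), minimize $z_i^{1/c_i}$ among those with $1\le c_i\le Bc$. This needs only polynomial-time rational arithmetic.

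*A full cover.* Keep the sets selected in that copy, delete the elements they cover, and repeat. The remaining universe can still be covered by $c$ sets, and each round removes at least one element.

Let $n$ be the original size of the universe, and let $C$ be the number of sets selected before the last round. At least one element remains at that point, so (7) gives $1\le n\,e^{-(1+\gamma)C/c}$. The last round adds at most $Bc$ sets. The cover obtained therefore has size at most

$$
c\Big(\frac{\ln n}{1+\gamma}+B\Big).
$$

Try every $c\le|\mathcal F|$, abandon any run that makes no progress or exceeds the polynomial time bound, and return the smallest cover found. For all sufficiently large $n$, this approximates set cover within

$$
\Big(1-\frac{\gamma}{2(1+\gamma)}\Big)\ln n .
$$

Instances with bounded $n$ can be solved exactly. Since $n$ is at most the size of the instance, Theorem 5 implies P = NP. ∎

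## REFERENCES

[1] Q. Maillet, H. Xu, N. Ozay, and R. M. Murray. Dynamic state estimation in distributed aircraft electric control systems via adaptive submodularity. In *Proc. IEEE Conference on Decision and Control*, 2013.

[2] D. Golovin and A. Krause. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *Journal of Artificial Intelligence Research*, 42:427–486, 2011.

[3] N. V. Cuong, W. S. Lee, N. Ye, K. M. A. Chai, and H. L. Chieu. Active learning for probabilistic hypotheses using the maximum Gibbs error criterion. In *Advances in Neural Information Processing Systems*, pages 1457–1465, 2013.

[4] N. V. Cuong, W. S. Lee, and N. Ye. Near-optimal adaptive pool-based active learning with general loss. In *Proc. Conference on Uncertainty in Artificial Intelligence*, 2014.

[5] S. Tang. Robust adaptive submodular maximization. arXiv:2107.11333, 2021.

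[6] S. Z. Yong, L. Gao, and N. Ozay. Weak adaptive submodularity and group-based active diagnosis with applications to state estimation with persistent sensor faults. arXiv:1701.06731, 2017.

[7] S. Weitzman and S. Sabato. Adaptive combinatorial maximization: Beyond approximate greedy policies. arXiv:2404.01930, 2024.

[8] S. R. Kosaraju, T. M. Przytycka, and R. Borgstrom. On an optimal split tree problem. In *Proc. Workshop on Algorithms and Data Structures*, 1999.

[9] S. Dasgupta. Analysis of a greedy active learning strategy. In *Advances in Neural Information Processing Systems*, 2004.

[10] A. Guillory and J. Bilmes. Average-case active learning with costs. In *Algorithmic Learning Theory*, pages 141–155, 2009.

[11] P. Cui. A tighter analysis of setcover greedy algorithm for test set. arXiv:0705.1750, 2007.

[12] M. Szyfelbein. Simpler logarithmic approximation algorithms for the optimal decision tree and adaptive set cover. arXiv:2604.12036, 2026.

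[13] U. Feige. A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4):634–652, 1998.

[14] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *Journal of Algorithms*, 31(1):228–248, 1999.

[15] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *Proc. ACM Symposium on Theory of Computing*, 2014. arXiv:1305.1979.

[16] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.
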